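\documentclass[11pt]{article}

\usepackage{geometry}
\usepackage{amsmath, amssymb, amsthm}
\usepackage[round]{natbib}
\usepackage{parskip}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\B}{\mathcal{B}}
\newcommand{\hatB}{\hat{\mathcal{B}}}
\newcommand{\tilB}{\tilde{\mathcal{B}}}
\newcommand{\df}{\mathrm{d}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\N}{\mathrm{N}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]

\title{A Short Proof of Asymptotic Normality for a Measure of Dependence Between Continuous and Multinomial Random Variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Yang and Jones (2026) state a $\sqrt n$ central limit theorem for a data-splitting kernel estimator of their Hellinger measure of dependence. An elementary proof of this limit law is given. It rests on an exact identity, in which one nonnegative integral controls both the bias and the extra sampling error caused by estimating the densities. The theorem as printed has no conditions on the supports, kernel, or bandwidths, and two examples show that it is false in that generality. It is proved here under explicit conditions, with the same estimator and the same limiting variance. The conditions allow unbounded supports, and the multinomial and $M$-fold versions are included.
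\end{abstract}

\section{Introduction}
\label{sec:intro}

Inference for a measure of dependence requires the sampling distribution of its estimator. For a multinomial $X$ and a continuous $Y$, \citet{yang2026} measure dependence through the Hellinger distances between the conditional laws of $Y$ given $X$. They fit kernel density estimators (KDEs) on half of the data and average square roots of the fitted density ratios over the other half. Their main result, Theorem 2.1 and its multinomial form Theorem 3.1, says that this average is asymptotically normal at rate $\sqrt n$. Their confidence intervals rest on it.

The established route to such a result is the von Mises expansion, which Yang and Jones adopt from \citet{krishnamurthy2014}. The closest earlier theorem, and the simplest proof known to us, is that of \citet{kandasamy2015}. It covers data-splitting estimators of smooth functionals of two densities, including the Hellinger divergence. The argument combines a second-order functional Taylor expansion with a separate mean-square continuity condition on the influence functions. The densities are bounded away from zero on a compact set, and the KDEs are truncated when they need to be kept so. \citet{berrett2023} remove the lower bound on the densities, for a different estimator based on nearest neighbors and by a much longer analysis.

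The Hellinger functional has more structure than a general expansion uses. For densities $f_0,f_1$ with a common support, $\int\sqrt{f_0f_1}$ is the minimum of $\frac12\int(gf_0+g^{-1}f_1)$ over positive functions $g$. This is a case of the variational formula used by \citet{nguyen2010}, and the objective serves as a loss for density ratio estimation in \citet{awaya2025} and \citet{liu2026}. The von Mises remainder is, up to sign, the excess of this objective over its minimum, so it can be written down exactly. Our main observation is that the same excess also controls the sampling error. This removes the functional Taylor expansion, the continuity condition, and the truncation. The reduction to the classical central limit theorem takes two displayed inequalities, and what is left is to bound one integral for the KDE.

The printed theorem cannot be proved verbatim. It assumes only dependence and bounds on the second derivatives of the conditional densities and their integrals, and Section~\ref{sec:examples} gives counterexamples. We therefore prove its conclusion under stated conditions on the densities, kernel, and bandwidths. The supplement containing the proofs of Yang and Jones was not available to us, and it may use conditions that their main text omits.

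Section~\ref{sec:binary} treats a binary $X$, Section~\ref{sec:multi} treats the general case, and Section~\ref{sec:final} discusses the scope of the results. The Appendix contains the proofs.

\section{Binary and Continuous Variables}
\label{sec:binary}

For $j=0,1$, let $p_j=\Pr(X=j)>0$, and let $P_j$ and $f_j$ be the law and density of $Y$ given $X=j$. Write $P_jg=\int gf_j$. The dependence measure is $\mathcal V_H(X,Y)=(1-\B_{01})^{1/2}$, where
\[
\B_{01}=\int\sqrt{f_0f_1}
\]
is the Bhattacharyya coefficient.

\subsection{Estimation}
\label{sec:esti}

Let $(X_i,Y_i)_{i=1}^n$ be independent copies of $(X,Y)$. Call the first $\lfloor n/2\rfloor$ pairs the training sample and the rest the evaluation sample, and let $m_j$ and $n_j$ count the label $j$ in each. Throughout, the kernel $K$ is a symmetric probability density of bounded variation. The KDEs are
\[
\hat f_j(y)=\frac1{m_jh_j}\sum_{i\le n/2,\;X_i=j}K\Big(\frac{y-Y_i}{h_j}\Big).
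\]
If $\hat P_j$ is the empirical law of the evaluation responses with label $j$, the estimator of Yang and Jones is
\[
\hatB_{01}=\tfrac12\big(\hat P_0\hat r+\hat P_1\hat r^{-1}\big),\qquad \hat r=\sqrt{\hat f_1/\hat f_0}.
\]
Negative powers of $0$ are taken to be $0$ everywhere in this paper. Thus an evaluation point at which either KDE vanishes contributes nothing.

Suppose that $f_0$ and $f_1$ have a \emph{common support}, meaning that they are positive on the same set $S$. On $S$, put $r=\sqrt{f_1/f_0}$ and $\rho=\hat r/r$. With the densities known, the estimator would be
\[
\tilB_{01}=\tfrac12\big(\hat P_0r+\hat P_1r^{-1}\big).
\]
Since $rf_0=r^{-1}f_1=\sqrt{f_0f_1}$,
\begin{equation}
\label{eq:identity}
\begin{split}
2(\hatB_{01}-\tilB_{01})={}&(\hat P_0-P_0)(\hat r-r)+(\hat P_1-P_1)(\hat r^{-1}-r^{-1})\\
&+\int_S(\rho+\rho^{-1}-2)\sqrt{f_0f_1}.
\end{split}
\end{equation}
All three terms will be controlled by
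\[
D=\int_S\phi(\rho)\sqrt{f_0f_1},\qquad \phi(t)=|t+t^{-1}-2|,
\]
and they are finite whenever $D$ is. Note that $\phi(t)=(t-1)^2/t$ for $t>0$, that $\phi(0)=2$, and that $\phi(t^{-1})=\phi(t)$. When the KDEs are positive on $S$, the remainder $R$ in equation (3) of \citet{yang2026} equals $-D/2$.

\subsubsection{Illustrative examples}
\label{sec:examples}

Both scenarios below satisfy the printed hypotheses of \citet[Theorem 2.1]{yang2026} and violate its conclusion, which is \eqref{eq:clt} below. Both use the Gaussian kernel with $h_0=h_1=h=n^{-1/5}$.

\begin{enumerate}
\item Let $f_0$ and $f_1$ be infinitely differentiable and supported in $[0,1]$ and $[3,4]$, so that $\B_{01}=0$. Responses with equal labels are at most $1$ apart, and those with different labels are at least $2$ apart. Hence
\[
0\le\hatB_{01}\le\{K(2/h)/K(1/h)\}^{1/2}=e^{-3/(4h^2)}.
\]
So $\sqrt n(\hatB_{01}-\B_{01})\to0$, whereas the variance in \eqref{eq:clt} is at least $2$.

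\item Let $P_0=\N(0,1)$ and $P_1=\N(0,2^2)$, a translate of the fourth scenario of Yang and Jones. With probability at least $1/2-o(1)$,
\begin{equation}
\label{eq:blowup}
\hatB_{01}\ge cn^{-3/2}\exp\{n^{2/5}/(4\log^2n)\}
\end{equation}
for a constant $c>0$; see Appendix~\ref{app:examples}. The bound tends to infinity, so the estimator is not consistent.
\end{enumerate}

The first failure comes from the supports and the second from the tails of the kernel. \citet{hall1987} studied a similar interaction between the tails of the kernel and of the density for Kullback--Leibler loss. The bound \eqref{eq:blowup} is tiny at moderate $n$, so it does not conflict with the simulations of Yang and Jones.

\subsection{Large Sample Properties}
\label{sec:theo}

Either of the following assumptions suffices.

\begin{assumption}[Bounded support]
\label{assum:bounded}
The $f_j$ vanish outside a compact interval $S$, on which they are positive and have bounded second derivatives. The kernel is bounded away from zero near the origin, and $\int u^2K(u)\,\df u<\infty$. The bandwidths share a value $h$, which may depend on the training sample, and $nh^2\to\infty$ and $nh^6\to0$ in probability.
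\end{assumption}

\begin{assumption}[Unbounded support]
\label{assum:unbounded}
The $f_j$ are positive on $\mathbb R$, and the $\log f_j$ have bounded second derivatives. The kernel vanishes outside $[-1,1]$, and $\int K^{-1/2}<\infty$. The bandwidths are nonrandom, $nh_j^8\to0$, and
\begin{equation}
\label{eq:overlap}
\sqrt n\int\frac{\sqrt{f_jf_l}}{1+nh_jf_j}\to0\qquad\text{for all } j\ne l.
\end{equation}
\end{assumption}

Assumption~\ref{assum:bounded} admits all the usual nonnegative kernels, including the Gaussian. Assumption~\ref{assum:unbounded} admits the uniform, triangular, and Epanechnikov kernels. Condition \eqref{eq:overlap} says that little of the coefficient comes from regions where training data are sparse. For $h_j\asymp n^{-1/5}$ it holds whenever $\int f_l^{1/2}f_j^{-1/8}<\infty$ for $j\neq l$. This covers normal laws whose standard deviations differ by a factor less than $2$, logistic location families, and $t_\nu$ location-scale families with $\nu\ge2$. Condition \eqref{eq:overlap} also holds in scenario 2, so a change of kernel repairs that example. These claims are checked in Appendix~\ref{app:examples}.

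\begin{theorem}
\label{theo:binary}
Suppose Assumption~\ref{assum:bounded} or~\ref{assum:unbounded} holds, and put $v=1/(2p_0)+1/(2p_1)$. Then
\begin{equation}
\label{eq:clt}
\sqrt n\big(\hatB_{01}-\B_{01}\big)\to_d\N\big(0,\,v(1-\B_{01}^2)\big).
\end{equation}
\end{theorem}

The variance is positive exactly when $X$ and $Y$ are dependent. The classical central limit theorem gives \eqref{eq:clt} for $\tilB_{01}$, and two lemmas transfer it to $\hatB_{01}$. The first uses no smoothness and no property of the KDE.

\begin{lemma}
\label{lem:reduce}
Let $f_0,f_1$ have a common support, and let $\hat f_0,\hat f_1$ be any nonnegative functions computed from the training sample. If $\sqrt nD\to_p0$, then $\sqrt n(\hatB_{01}-\tilB_{01})\to_p0$.
\end{lemma}

\begin{lemma}
\label{lem:kde}
Under Assumption~\ref{assum:bounded} or~\ref{assum:unbounded}, the KDEs satisfy $\sqrt nD\to_p0$.
\end{lemma}

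For fixed $M\ge2$, cut the sample into $M$ consecutive blocks whose sizes differ by at most one. Let each block serve in turn as the evaluation sample, with the others as the training sample, and let $\hatB_{01}^{M\text{-fold}}$ be the mean of the $M$ estimates.

\begin{proposition}
\label{prop:fold}
Under Assumption~\ref{assum:bounded} or~\ref{assum:unbounded},
\[
\sqrt n\big(\hatB_{01}^{M\text{-fold}}-\B_{01}\big)\to_d\N\big(0,\,\tfrac v2(1-\B_{01}^2)\big).
\]
\end{proposition}

\section{Multinomial and Continuous Variables}
\label{sec:multi}

Now let $X$ take the values $1,\dots,J$ with positive probabilities $p_j$. For two distinct labels, write $b_{jl}=\int\sqrt{f_jf_l}$, and let $\hat b_{jl}$ be its estimator from Section~\ref{sec:esti}. Yang and Jones base their measure and its estimator on
\[
\B_{1J}=\sum_{j<l}b_{jl}\qquad\text{and}\qquad\hatB_{1J}=\sum_{j<l}\hat b_{jl}.
\]

\begin{theorem}
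\label{theo:multi}
If Assumption~\ref{assum:bounded} or~\ref{assum:unbounded} holds for $f_1,\dots,f_J$, then $\sqrt n(\hatB_{1J}-\B_{1J})\to_d\N(0,V)$, where
\[
V=\sum_{j=1}^J\frac{\sigma_j^2}{2p_j},\qquad
\sigma_j^2=J-1+2\sum_{\substack{k<l\\k,l\ne j}}b_{kl}-\Big(\sum_{l\ne j}b_{jl}\Big)^2.
\]
\end{theorem}

This is the variance in \citet[Theorem 3.1]{yang2026}. The case $J=2$ is Theorem~\ref{theo:binary}.

\section{Final Remarks}
\label{sec:final}

A proof by first-order expansion has to show that the remainder is $o_p(n^{-1/2})$. For a common support and positive density estimates, Lemma~\ref{lem:reduce} shows that nothing else needs checking. In particular, suppose the densities are bounded above and away from zero on $S$, and the estimates are bounded away from zero with $L^2$ error $o_p(n^{-1/4})$. This is the setting of \citet{kandasamy2015}, and in it the whole proof is Appendices~\ref{app:reduce} and~\ref{app:theorems} and the one-line inequality \eqref{eq:square}. The rest of the proof handles the unmodified KDE, with its boundary bias or its zeros in the tails.

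Our assumptions are sufficient and are not claimed to be necessary. They do not cover data-driven bandwidths on an unbounded support, or the simulation of Yang and Jones in which normal standard deviations differ by a factor of $3$. Their separate limit theorems under independence, which have a different scaling, are not considered here.

\appendix

\section{Appendix}

The letters $c$ and $C$ denote positive constants that do not depend on $n$ or $y$ and may change from line to line. By the strong law, $m_j/n$ and $n_j/n$ tend to $p_j/2$ almost surely. Moment bounds are computed conditionally on the labels, on the event that all these counts are at least $cn$. Given the labels, the responses are independent, and those with label $j$ have law $P_j$. Write
\[
\bar f_j(y)=\int K(u)f_j(y+h_ju)\,\df u .
\]

\subsection{Proof of Lemma~\ref{lem:reduce}}
\label{app:reduce}

The last term of \eqref{eq:identity} is at most $D$ in absolute value. Exchanging the labels exchanges the other two terms and preserves $D$, so it is enough to treat the first.

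Split $\hat r-r=r(\rho-1)$ into its part $g_1$ on $\{\rho\le2\}$ and its part $g_2$ on $\{\rho>2\}$. We have $(t-1)^2\le\min\{1,2\phi(t)\}$ for $0\le t\le2$, and $t-1\le2\phi(t)$ for $t>2$. Since $r^2f_0=f_1=r\sqrt{f_0f_1}$,
\[
P_0g_1^2\le\int_S\min\{1,2\phi(\rho)\}f_1\le P_1(r>\sqrt n)+2\sqrt nD,
\qquad P_0|g_2|\le2D.
\]
As is usual with data splitting, condition also on the training sample. Then $g_1$ and $g_2$ are fixed functions, and
\[
\sqrt n\,\E\big|(\hat P_0-P_0)(g_1+g_2)\big|\le\Big(\frac n{n_0}P_0g_1^2\Big)^{1/2}+2\sqrt n\,P_0|g_2|\to_p0 .
\]
The conditional Markov inequality finishes the proof. \qed

\subsection{Proofs of Theorems~\ref{theo:binary} and~\ref{theo:multi} and Proposition~\ref{prop:fold}}
\label{app:theorems}

Let $\psi_j=\sum_{l\ne j}\sqrt{f_l/f_j}$ on $S$. Then $P_j\psi_j=\sum_{l\ne j}b_{jl}$ and, because the support is common, $P_j\psi_j^2=\int(\sum_{l\ne j}\sqrt{f_l})^2$. So $\psi_j$ has variance $\sigma_j^2$ under $P_j$. Applying Lemmas~\ref{lem:reduce} and~\ref{lem:kde} to each pair of labels gives
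\[
\sqrt n(\hatB_{1J}-\B_{1J})=\frac{\sqrt n}2\sum_{j=1}^J(\hat P_j-P_j)\psi_j+o_p(1).
\]
Given the labels, the summands are independent centered sample means, with $n/n_j\to2/p_j$. The leading term therefore tends in law to $\N(0,V)$ conditionally, and hence unconditionally. This proves both theorems.

With $M$ folds, the lemmas apply to each fold, since their proofs use only that the counts are at least $cn$. The $M$ leading terms involve disjoint blocks, so they are independent given the labels. Now $n/n_j\to M/p_j$, so each has limiting variance $MV/2$, and their mean has limiting variance $V/2$. \qed

\subsection{Proof of Lemma~\ref{lem:kde} under Assumption~\ref{assum:bounded}}
\label{app:bounded}

If the $f_j$ and $\hat f_j$ are at least $c$ on $S$, then
\begin{equation}
\label{eq:square}
D=\int_S\frac{\big\{(\hat f_1f_0)^{1/2}-(\hat f_0f_1)^{1/2}\big\}^2}{(\hat f_0\hat f_1)^{1/2}}\le C\int_S(\hat f_1f_0-\hat f_0f_1)^2 .
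\end{equation}
The right side is at most $C\sum_j\|\hat f_j-\bar f_j\|_2^2+C\int_S(\bar f_1f_0-\bar f_0f_1)^2$. We verify the lower bound on the KDEs and then bound these two terms. Choose a nonrandom $\eta=\eta_n$ with $n\eta^2\to\infty$ and $\Pr(\eta\le h\le1)\to1$, and work on that event. For a nonrandom bandwidth, take $\eta=h$.

\emph{Lower bound.} Take $0<\delta\le|S|/2$ with $K\ge c$ on $[-\delta,\delta]$. Cut $S$ into cells with lengths between $\delta\eta/8$ and $\delta\eta/4$. For each label, the training count of each cell is binomial with mean at least $cn\eta$. By Chebyshev's inequality and a union bound, all counts are at least half their means, except with probability $C/(n\eta^2)\to0$. For each $y\in S$, the interval $[y-\delta h,y+\delta h]$ contains cells of total length at least $\delta h/2$. It then contains at least $cnh$ training responses of each label, so $\hat f_j(y)\ge c$.

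\emph{Variance.} Use the standard Fourier form of the integrated error \citep[Section 1.3]{tsybakov2009}. Let $\chi_j$ be the characteristic function of $P_j$ and $\hat\chi_j$ its empirical version from the training sample. As $K$ has bounded variation, its Fourier transform at $t$ has squared modulus at most $C/(1+t^2)$. By Plancherel's theorem, for every $h\ge\eta$,
\[
\|\hat f_j-\bar f_j\|_2^2\le C\int\frac{|\hat\chi_j(t)-\chi_j(t)|^2}{1+\eta^2t^2}\,\df t .
\]
Since $\E|\hat\chi_j(t)-\chi_j(t)|^2\le1/m_j$, the right side has mean at most $C/(n\eta)$.

\emph{Bias.} For $y\in S$,
\[
(\bar f_1f_0-\bar f_0f_1)(y)=\int_{y+hu\in S}K(u)\{f_1(y+hu)f_0(y)-f_0(y+hu)f_1(y)\}\,\df u .
\]
The expression in braces vanishes at $u=0$, so it is $a(y)hu+O(h^2u^2)$ with $a$ bounded. Let $d(y)$ be the distance from $y$ to the nearer endpoint of $S$. By symmetry the linear term integrates to zero over $|u|\le d(y)/h$. The integral is therefore at most $Ch^2+Ch\,\tau(d(y)/h)$ in absolute value, where $\tau(x)=\int_{|u|>x}|u|K(u)\,\df u$. The function $\tau$ is bounded and $\int_0^\infty\tau=\int u^2K(u)\,\df u<\infty$. Hence $\int_S(\bar f_1f_0-\bar f_0f_1)^2\le Ch^3$.

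Together these give $D\le O_p\{1/(n\eta)\}+Ch^3=o_p(n^{-1/2})$. \qed

\subsection{Proof of Lemma~\ref{lem:kde} under Assumption~\ref{assum:unbounded}}
\label{app:unbounded}

The KDEs now have no lower bound, and the following moment inequality takes its place.

\begin{lemma}
\label{lem:inverse}
Let $T=\xi_1+\dots+\xi_m$, with the $\xi_i$ independent and identically distributed in $[0,1]$. Suppose $\lambda=\E T>0$, and put $w=\E\xi_1^{-1/2}/\E\xi_1\ge1$. Then $\E\phi(\sqrt{T/\lambda})\le Cw/(1+\lambda)$ for an absolute constant $C$.
\end{lemma}

\begin{proof}
Put $U=T/\lambda$, and use $\phi(t)\le2(t-1)^2+t^{-1}1(t<1/2)$ at $t=\sqrt U$. For the first term,
\[
\E(\sqrt U-1)^2\le\min\{\E U+1,\operatorname{Var}U\}\le\min(2,1/\lambda)\le3/(1+\lambda).
\]
For the second, note that if $T>0$ then some $\xi_i$ lies in $(0,T]$. Hence
\[
T^{-1/2}1(T<\lambda/4)\le\sum_i\xi_i^{-1/2}e^{\lambda/4-(T-\xi_i)} .
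\]
Since $e^{-x}\le1-x/2$ on $[0,1]$, we have $\E e^{-(T-\xi_i)}\le e^{-(\lambda-1)/2}$. As $\xi_i$ is independent of $T-\xi_i$,
\[
\E\{U^{-1/2}1(U<1/4)\}\le w\lambda^{3/2}e^{1/2-\lambda/4}\le Cw/(1+\lambda).\qedhere
\]
\end{proof}

Fix $y$, and apply Lemma~\ref{lem:inverse} to $\xi_i=K((y-Y_i)/h_j)/\sup K$ for the training responses with label $j$. Then $T/\lambda=\hat f_j(y)/\bar f_j(y)$, and the parameters satisfy
\[
\lambda_j\ge cnh_j\bar f_j(y),\qquad w_j=\frac{(\sup K)^{3/2}}{\bar f_j(y)}\int K^{-1/2}(u)f_j(y+h_ju)\,\df u .
\]
With $\theta_j=\bar f_j/f_j$, the ratio $\rho$ is the product of the constant $\bar\rho=(\theta_1/\theta_0)^{1/2}$ and the independent factors $(\hat f_1/\bar f_1)^{1/2}$ and $(\hat f_0/\bar f_0)^{-1/2}$. For $a,b\ge0$,
\[
\phi(ab)\le2\phi(a)+2\phi(b)+\phi(a)\phi(b),
\]
because the right side equals $\phi(ab)+\phi(a/b)$ if $ab>0$ and is at least $4$ otherwise. Two applications give
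\begin{equation}
\label{eq:pointwise}
\E\phi(\rho)\le Cw_0w_1\{\phi(\bar\rho)+\beta\},\qquad\beta=\frac1{1+\lambda_0}+\frac1{1+\lambda_1}\le2 .
\end{equation}

The rest is deterministic. Let $s_j=(\log f_j)'$ and $|s_j'|\le L$. Then
\begin{equation}
\label{eq:shift}
e^{ts_j(y)-Lt^2/2}\le f_j(y+t)/f_j(y)\le e^{ts_j(y)+Lt^2/2}\qquad\text{for all }t .
\end{equation}
Put $W=\cosh s_0\cosh s_1\ge1$ and $h=\max(h_0,h_1)$, which is eventually at most $1$. For $|t|\le h$ we have $\cosh(ts_j)\le1+h^2W$, so
\[
e^{-Lh^2/2}\le\frac{f_j(y+t)+f_j(y-t)}{2f_j(y)}\le1+Ch^2W .
\]
Take $t=h_ju$ and integrate against the even functions $K$ and $K^{-1/2}$. This yields
\[
\theta_j\ge c,\qquad|\theta_j-1|\le Ch^2W,\qquad w_j\le C(1+h^2W).
\]
Therefore $\lambda_j\ge cnh_jf_j$, $\phi(\bar\rho)\le C(\theta_1-\theta_0)^2\le Ch^4W^2$, and $w_0w_1\le C(1+h^4W^2)$. The bound \eqref{eq:pointwise} becomes $\E\phi(\rho)\le C(h^4W^4+\beta)$, so
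\[
\E D\le Ch^4\int W^4\sqrt{f_0f_1}+C\sum_{j=0,1}\int\frac{\sqrt{f_0f_1}}{1+nh_jf_j}.
\]
Multiplying the left inequality of \eqref{eq:shift} by $f_j(y)$ and integrating in $y$ gives $P_je^{ts_j}\le e^{Lt^2/2}$ for every $t$. By the Cauchy--Schwarz inequality,
\[
\int W^4\sqrt{f_0f_1}\le(P_0\cosh^8s_0)^{1/2}(P_1\cosh^8s_1)^{1/2}<\infty .
\]
Now $nh^8\to0$ and \eqref{eq:overlap} give $\sqrt n\,\E D\to0$, and Markov's inequality completes the proof. \qed

\subsection{Details of the examples}
\label{app:examples}

This subsection is not used in the proofs above.

\emph{Proof of \eqref{eq:blowup}.} Let $Z>Z'$ be the two largest responses with label $0$ in the whole sample. For standard normal samples, $\sqrt{2\log n}\,(Z-Z')$ has a standard exponential limit \citep[Sections 1.5 and 2.3]{leadbetter1983}. This and the normal tail bound show that, with probability tending to one,
\[
Z-Z'\ge1/\log n\qquad\text{and}\qquad 1\le Z\le\sqrt{2\log n}.
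\]
For such $Z$ we have $f_1\ge cn^{-1/4}$ on $[Z-h,Z]$. The number of training responses with label $1$ in this interval is conditionally binomial with mean at least $cn^{3/4}h\to\infty$. So $\hat f_1(Z)\ge K(1)/(nh)$ with probability tending to one. With probability tending to $1/2$, the point $Z$ belongs to the evaluation sample, and then the gap gives $\hat f_0(Z)\le h^{-1}K(1/(h\log n))$. Substituting into $\hatB_{01}\ge\hat r(Z)/(2n)$ proves \eqref{eq:blowup}.

\emph{Condition \eqref{eq:overlap} for $h_j\asymp n^{-1/5}$.} With $x=n^{4/5}f_j(y)$, the quantity in \eqref{eq:overlap} is at most
\[
C\int f_l^{1/2}f_j^{-1/8}\,\frac{x^{5/8}}{1+x}\,\df y .
\]
If $f_l^{1/2}f_j^{-1/8}$ is integrable, this tends to zero by dominated convergence. For the normal and logistic families listed in Section~\ref{sec:theo}, that function decays at least exponentially. For $t_\nu$ laws it is $O(|y|^{-3(\nu+1)/8})$, which is integrable when $\nu\geq2$.

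In scenario 2, $f_0^{1/2}f_1^{-1/8}$ is integrable, while $f_1^{1/2}f_0^{-1/8}$ is constant. In the latter case $x=e^{(A^2-y^2)/2}$ with $A=A_n\to\infty$, and
\[
\frac{x^{5/8}}{1+x}\le e^{-3|\log x|/8}\le\exp\big\{-\tfrac3{16}A\,\big||y|-A\big|\big\}.
\]
The integral is therefore $O(1/A)$, which tends to zero.

\end{document}
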